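# Understanding the Price of Adaptive Queries in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique (SVT) lets a private mechanism answer a long stream of queries that it cannot see in advance. Its guarantees are the same whether the stream was fixed beforehand (oblivious) or is chosen in response to earlier answers (adaptive). We determine whether adaptivity is always free in this way for linear queries. Under approximate differential privacy it is not. For a simple family of range queries, $O(\log^2 k)$ records suffice for $k$ oblivious queries, while $k$ adaptive queries require $\Omega(k^{1/4})$ records, even if each answer only says above or below a threshold. The exponent $1/4$ is the largest possible: every mechanism for oblivious linear queries can be made private and accurate for adaptive ones with $O(k^{1/4}\log k)$ times as many records. Under pure differential privacy, SVT reduces this factor to $O(\log k)$.

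## 1 Introduction

SVT [9] is the main tool for answering many queries under differential privacy (DP). It reports whether each query is above or below a threshold, and stops after $c$ positive outcomes. Lyu, Su and Li [20] analyzed its variants, including several that drop this cutoff and are not private. They concluded that SVT can be replaced when all queries are known in advance, so that its value lies in the **interactive setting**, where they are not.

The interactive setting covers two situations. An **oblivious** analyst fixes the queries beforehand and reveals them one at a time. An **adaptive** analyst chooses each query after seeing the earlier answers. SVT has the same guarantees in both situations, and so do the iterative constructions built on it [13, 14]. This suggests that the distinction may not matter.

Bun, Steinke and Ullman [6] showed that it does matter for a specially designed family of search queries, which are not linear. They asked whether the two models can also be separated for statistical queries, or are equivalent for them. To our knowledge, no such separation is known, and recent work on adaptive linear queries [21] still cites their non-linear example.

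The first goal of this paper is to separate the two models for linear queries, that is, averages of $[0,1]$-valued functions. Our queries specify a range for each attribute and ask what fraction of the attribute values fall in range. For an oblivious analyst, a few instances of SVT answer exponentially many of them, with no cutoff on positive outcomes. For an adaptive analyst, no private mechanism with $n$ records answers more than $O(n^4)$.

The second goal is to find the largest gap that any family can have. Composition answers any $k$ adaptive queries with about $\sqrt k$ records, so the gap could conceivably be $\sqrt k$. We show that it never exceeds $k^{1/4}$, up to a logarithmic factor.

The third goal is to explain why no such gap arises under pure DP, the notion studied in [20].

Our contributions, summarized in Table 1, are the following.

1. We prove an exponential separation between oblivious and adaptive linear queries (Theorems 2 and 5).
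2. We give a matching general conversion from oblivious to adaptive mechanisms (Theorem 7 and Corollary 8). The original mechanism need not be either accurate or private against adaptive analysts.
3. We show that under pure DP, an SVT-based mechanism for adaptive queries is within a factor $O(\log k)$ of the best oblivious mechanism, for every family (Theorem 9).

| Queries | Privacy | Oblivious | Adaptive |
|---|---|---|---|
| Range-score queries | approximate | $O(\log^2 k)$ | $\Omega(k^{1/4})$ |
| Any linear family | approximate | $n$ | $O(n\,k^{1/4}\log k)$ |
| Any linear family | pure | $n$ | $O(n\log k)$ |

*Table 1: Records needed for $k$ queries, for constant $\epsilon$ and constant error. In the first two rows, $\delta\le 1/k$ is inverse polynomial in $k$. The conversions lose a constant factor in error, and the first also loses a polynomial factor in $\delta$.*

Our separating family is real-valued. We do not settle whether $\{0,1\}$-valued queries admit a separation, although both conversions apply to them.

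Section 2 gives background. Section 3 proves the separation, and Section 4 gives the general conversion. Section 5 treats pure DP. Section 6 discusses related work, and Section 7 concludes.

## 2 Background

A dataset is a tuple $D=(x_1,\dots,x_n)\in X^n$. Two datasets are neighbors if they differ in one record. A **linear query** is a function $q:X\to[0,1]$, with value $q(D)=\frac1n\sum_i q(x_i)$.

A mechanism receives $k$ queries from a known family and must answer each before seeing the next. An oblivious analyst is a fixed sequence of queries. An adaptive analyst is any randomized rule for choosing the next query from the earlier answers. The analyst's *view* consists of its coins and the answers.

**Definition 1.** Random variables $U,V$ are $(\epsilon,\delta)$-close if $\Pr[U\in S]\le e^\epsilon\Pr[V\in S]+\delta$ for every event $S$, and the same holds with $U,V$ exchanged. A mechanism is **$(\epsilon,\delta)$-DP** against a class of analysts if every such analyst's views on neighboring datasets are $(\epsilon,\delta)$-close. Pure DP, or $\epsilon$-DP, is the case $\delta=0$.

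**Definition 2.** A mechanism is **$(\alpha,\beta)$-accurate** against a class of analysts if, for every dataset and every such analyst, with probability at least $1-\beta$ all answers are within $\alpha$ of the true values.

**SVT.** We use Algorithm 1 of [20]. Given a budget $\epsilon$, a cutoff $c$ and a threshold $T$, it draws $\rho\sim\mathsf{Lap}(2\Delta/\epsilon)$ once. For each query $g$ of sensitivity at most $\Delta$, it draws $\nu\sim\mathsf{Lap}(4c\Delta/\epsilon)$ and outputs $\top$ if $g(D)+\nu\ge T+\rho$, and $\bot$ otherwise. It stops after $c$ outputs of $\top$.

We rely on four published results.

**Fact A** ([20], Theorem 2). For every list of queries and every output vector, the probabilities that SVT produces this vector on two neighboring datasets differ by a factor of at most $e^\epsilon$.

Once an analyst's coins are fixed, the output vector determines its queries. Hence SVT is also $\epsilon$-DP against adaptive analysts.

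**Fact B** ([5]). Suppose $k$ values are released in sequence, each with independent $N(0,\sigma^2)$ noise. Suppose that in two scenarios the values differ by at most $\Delta$ whenever the earlier releases coincide. Let $\zeta=k\Delta^2/(2\sigma^2)$. For every $\delta'\in(0,1)$, the two released sequences are $(\zeta+2\sqrt{\zeta\ln(1/\delta')},\,\delta')$-close.

**Fact C** ([2], building on [8]). Let $\alpha,\beta\in(0,0.1)$. Suppose a mechanism for linear queries is $(\alpha/64,\alpha\beta/32)$-DP and $(\alpha/8,\alpha\beta/16)$-accurate against adaptive analysts. If its dataset is an i.i.d. sample, then for every adaptive analyst chosen independently of the sample, with probability at least $1-\beta$ all answers are within $\alpha$ of the population means.

**Fact D** ([1]). Running a $(1,\delta)$-DP algorithm on $n$ records sampled without replacement from $N$ records is $(2n/N,\delta)$-DP.

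## 3 Oblivious versus Adaptive Queries

Let each record have $d$ real attributes. A **range-score query** consists of intervals $I_j=(l_j,h_j]$ for $j\in[d]$, possibly empty, and is defined by
$$q(x)=\frac1d\,\bigl|\{j: x_j\in I_j\}\bigr|.$$
Let $F_j(z)$ be the fraction of records whose $j$-th attribute is at most $z$. Then $q(D)=\frac1d\sum_j\bigl(F_j(h_j)-F_j(l_j)\bigr)$.

### 3.1 A Mechanism for Oblivious Queries

The mechanism samples a few attributes and tracks one random quantile of each. The quantile comparator is a simplified form of the method of [6] for threshold queries.

> **Alg. 1: Comparator** for attribute $j$ and level $u$, with budget $\epsilon/R$.
>
> 1. Start SVT with budget $\epsilon/R$, $c=1$, $\Delta=1/n$ and $T=-\alpha/8$.
> 2. On input $z$, if SVT is still running, give it the query $-|F_j(z)-u|$.
>    - On $\bot$, return $\mathbf 1[F_j(z)\ge u]$.
>    - On $\top$, set $z^*=z$ and return $1$.
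> 3. On every later input $z$, return $\mathbf 1[z\ge z^*]$.

> **Alg. 2: Mechanism for range-score queries.**
>
> 1. For $r=1,\dots,R$, draw $j_r\in[d]$ and $u_r\in[0,1]$ uniformly and independently. Start a comparator $C_r$ for $(j_r,u_r)$.
> 2. Answer each query with $\frac1R\sum_r\bigl(C_r(h_{j_r})-C_r(l_{j_r})\bigr)$.

For $\alpha,\beta,\epsilon,\delta\in(0,1]$, we take
$$R=\Bigl\lceil \frac{8}{\alpha^2}\ln\frac{8k}{\beta}\Bigr\rceil,\qquad n\ge\frac{128R}{\alpha\epsilon}\ln\frac{6kR}{\beta\delta}.\tag{1}$$

**Lemma 1.** *Under (1), with probability at least $1-\beta\delta/2$, the following hold for every comparator and every input $z$ it receives.*

*(a) If SVT outputs $\bot$ on $z$, then $|F_{j_r}(z)-u_r|>1/n$.*

*(b) $\mathbf 1[F_{j_r}(z)-\alpha/4\ge u_r]\le C_r(z)\le\mathbf 1[F_{j_r}(z)+\alpha/4\ge u_r]$.*

*Proof.* There are at most $R(2k+1)\le3kR$ Laplace variables, each of scale at most $4R/(n\epsilon)$. By (1), each exceeds $\alpha/32$ in absolute value with probability at most $\beta\delta/(6kR)$. Assume none does, and drop the subscripts.

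An output of $\bot$ implies $|F(z)-u|>\alpha/16\ge1/n$. This proves (a), and (b) is immediate for such inputs.

An output of $\top$ implies $|F(z^*)-u|\le 3\alpha/16$. If $z\ge z^*$, then $F(z)\ge u-\alpha/4$. If $F(z)\ge u+\alpha/4$, then $F(z)>F(z^*)$, so $z>z^*$. This proves (b) for the remaining inputs. ∎

**Theorem 2.** *Under (1), for every $d$, Alg. 2 is $(\epsilon,\delta)$-DP against adaptive analysts and $(\alpha,\beta)$-accurate against oblivious analysts.*

*Proof.* For privacy, fix neighbors $D,D'$, the analyst's coins and the pairs $(j_r,u_r)$. Consider the transcript of all SVT outputs and all comparator bits. It determines the answers and the queries. Call it *safe* if Lemma 1(a) holds for it on $D$. On $D$, the transcript is unsafe with probability at most $\delta$.

Take a safe transcript that is possible on $D$. Every bit returned after a $\bot$ is the same on $D'$, and all other bits are determined by the earlier transcript. On either dataset, the probability of the transcript is therefore a product of $R$ factors. Each is the probability that one SVT instance gives a specified output on a specified list of queries. By Fact A, the two products differ by a factor of at most $(e^{\epsilon/R})^R=e^\epsilon$. This proves privacy.

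For accuracy, fix the query sequence. Let $z\in\mathbb R^d$ be one of its $2k$ vectors of endpoints, and let $\bar F=\frac1d\sum_jF_j(z_j)$. The upper bounds in Lemma 1(b), evaluated at $z_{j_r}$, are i.i.d. over $r$ with mean at most $\bar F+\alpha/4$. The lower bounds are i.i.d. with mean at least $\bar F-\alpha/4$.

Apply Hoeffding's inequality with deviation $\alpha/4$ to these $4k$ averages. Together with Lemma 1, it shows that $\frac1R\sum_rC_r(z_{j_r})$ is within $\alpha/2$ of $\bar F$ for all $2k$ vectors, except with probability $4ke^{-R\alpha^2/8}+\beta/2\le\beta$. Each answer is the difference of two such averages. ∎

Obliviousness was used only to make the queries independent of the sampled attributes. An adaptive analyst can learn which attributes were sampled and then avoid them. We next show that a similar attack works against every mechanism.

### 3.2 An Adaptive Attack

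Call a mechanism a **tester** if it answers each range-score query with a bit and has the following property. For every dataset, every adaptive analyst and every round $t$, with probability at least $19/20$ it neither answers $1$ to a query of value $0$ in round $t$, nor answers $0$ to a query of value at least $1/4$.

This is a weak form of SVT without a cutoff. Any mechanism that is $(\alpha,1/20)$-accurate against adaptive analysts, with $\alpha<1/8$, gives a tester by comparing its answers with $1/8$.

The lower bound has two steps. First, we use a tester to learn something about each of the $d$ attributes separately. Second, we show that this information cannot be released privately with fewer than about $\sqrt d$ records. Both steps use the identity behind the fingerprinting code of Tardos [25].

The *arcsine distribution* has density $1/(\pi\sqrt{\theta(1-\theta)})$ on $(0,1)$. Let
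$$\chi(b,\theta)=\frac{b-\theta}{\sqrt{\theta(1-\theta)}}.$$
For $b\sim\mathrm{Bernoulli}(\theta)$, this has mean $0$ and variance $1$.

**Lemma 3.** *Let $\theta$ have the arcsine distribution and, given $\theta$, let $b_1,\dots,b_m$ be i.i.d. $\mathrm{Bernoulli}(\theta)$. For every $f:\{0,1\}^m\to\mathbb R$,*
$$\mathbb E\Bigl[f(b)\sum_j\chi(b_j,\theta)\Bigr]=\frac{f(\mathbf 1)-f(\mathbf 0)}{\pi}.$$

*Proof.* Let $g(\theta)=\mathbb E[f(b)\mid\theta]$. Differentiating the product measure gives
$$\mathbb E\Bigl[f(b)\sum_j\chi(b_j,\theta)\Bigm|\theta\Bigr]=\sqrt{\theta(1-\theta)}\;g'(\theta).$$
Integrating against the density gives $(g(1)-g(0))/\pi$. ∎

Alg. 3 takes a matrix $A\in\{0,1\}^{n\times d}$, builds a dataset from it, and plays the analyst against a tester. We identify $\{0,1\}^k$ with the integers in $[0,2^k)$, most significant bit first. The integers with a given prefix then form an interval.

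> **Alg. 3: The attack.**
>
> 1. Draw independent uniform keys $y_1,\dots,y_d\in\{0,1\}^k$.
> 2. Start the tester on the dataset $D$ with $x_{ij}=y_j$ if $A_{ij}=1$, and $x_{ij}=2^k$ otherwise.
> 3. Mark every attribute active and set its score $S_j=0$.
> 4. For $t=1,\dots,k$:
>    - Draw an arcsine variable $\theta_t$ and i.i.d. bits $b_{t,1},\dots,b_{t,d}\sim\mathrm{Bernoulli}(\theta_t)$.
>    - For active $j$, let $I_j$ consist of the integers with prefix $(y_{j,1},\dots,y_{j,t-1},\;y_{j,t}\oplus b_{t,j}\oplus1)$. For inactive $j$, let $I_j=\emptyset$.
>    - Ask this query and receive $a_t\in\{0,1\}$.
>    - For each active $j$, add $a_t\,\chi(b_{t,j},\theta_t)$ to $S_j$. If now $S_j\ge10\sqrt k$, mark $j$ inactive.
> 5. Output $v\in\{0,1\}^d$, the indicator vector of the inactive attributes.

Let $s_j$ be the mean of column $j$ of $A$, and let $U_t$ be the active set at the start of round $t$. For active $j$, we have $y_j\in I_j$ exactly when $b_{t,j}=1$. The value $2^k$ lies in no interval. Hence
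$$q_t(D)=\frac1d\sum_{j\in U_t}s_j\,b_{t,j}.\tag{2}$$

**Lemma 4.** *Let $d\le\sqrt k/3500$. For every tester and every matrix $A$:*

*(a) if column $j$ is all zeros, then $\Pr[v_j=1]\le0.01$;*

*(b) $\mathbb E\bigl[\frac1d\sum_j s_j(1-v_j)\bigr]\le0.36$.*

*Proof.* (a) The dataset does not depend on $y_j$. Let $\mathcal G_t$ be generated by the tester's coins, all other keys, the first $t$ bits of $y_j$, and the draws $(\theta_s,b_s)$ for $s\le t$. It determines the dataset and everything that happens in the first $t$ rounds.

Condition on $\mathcal G_{t-1}$ and $\theta_t$. The answer $a_t$ is then a function of the bits $b_{t,j'}$ for $j'\ne j$ and of $y_{j,t}\oplus b_{t,j}$. Since $y_{j,t}$ is a fresh uniform bit, these are jointly independent of $b_{t,j}$.

The increment of $S_j$ therefore has conditional mean $0$ and second moment at most $1$. So $S_j$ is a martingale whose final second moment is at most $k$. By Doob's maximal inequality, it reaches $10\sqrt k$ with probability at most $1/100$.

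(b) Condition instead on the tester's coins, all the keys, and the draws before round $t$. Then $a_t=f_t\bigl((b_{t,j})_{j\in U_t}\bigr)$ for a function $f_t$ determined by the conditioning. By Lemma 3, the final scores satisfy
$$\mathbb E\sum_jS_j=\frac1\pi\sum_{t=1}^k\mathbb E\bigl[f_t(\mathbf 1)-f_t(\mathbf 0)\bigr].\tag{3}$$

Let $w=\frac1d\sum_js_j(1-v_j)$ and $\eta=\Pr[w\ge1/4]$. Consider the analyst who follows Alg. 3 for $t-1$ rounds and then uses $b_t=\mathbf 0$. It receives the answer $f_t(\mathbf 0)$, and by (2) its query has value $0$. Thus $\mathbb Ef_t(\mathbf 0)\le1/20$.

The analyst who uses $b_t=\mathbf 1$ instead asks a query of value $\frac1d\sum_{j\in U_t}s_j$. Active sets only shrink, so this value is at least $1/4$ with probability at least $\eta$. Thus $\mathbb Ef_t(\mathbf 1)\ge\eta-1/20$. It follows that (3) is at least $k(\eta-0.1)/\pi$.

On the other hand, a score stops changing once it reaches $10\sqrt k$. Hence
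$$\mathbb ES_j\le10\sqrt k+\mathbb E\max_t|\chi(b_{t,j},\theta_t)|\le10\sqrt k+\Bigl(\sum_t\mathbb E\chi(b_{t,j},\theta_t)^2\Bigr)^{1/2}=11\sqrt k.$$
Combining the two bounds gives $\eta\le0.1+11\pi d/\sqrt k\le0.11$. Finally, $\mathbb Ew\le1/4+\eta\le0.36$. ∎

The only adaptive step in Alg. 3 is deactivation. Without it, a tester could consult a few attributes forever, and their scores would absorb the whole sum (3). The keys are also needed. Without them, a tester could read every $b_{t,j}$ from the query, and part (a) would fail.

### 3.3 The Lower Bound

**Theorem 5.** *Let $1\le d\le\sqrt k/3500$ and $0<\epsilon\le1$. Any tester for $k$ range-score queries on $n$ records from $\{0,\dots,2^k\}^d$ that is $(\epsilon,\delta)$-DP against adaptive analysts has*
$$n\ge\min\Bigl\{\frac{\sqrt d}{50\,\epsilon},\ \frac1{25\,\delta}\Bigr\}.$$
*In particular, if $d=\lfloor\sqrt k/3500\rfloor$ and $\delta<1/(25n)$, then $n=\Omega(k^{1/4}/\epsilon)$.*

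*Proof.* Once the keys are fixed, the analyst in Alg. 3 does not depend on $A$, and changing one row of $A$ changes one record. Averaging over the keys, the map $A\mapsto v$ is $(\epsilon,\delta)$-DP with respect to rows.

Choose $A$ at random as follows. Put each $j\in[d]$ in a set $J$ independently with probability $1/4$. For $j\in J$, draw $p_j$ from the arcsine distribution. For $j\notin J$, set $p_j=1$. Given $p$, let the entries $A_{ij}\sim\mathrm{Bernoulli}(p_j)$ be independent. Define
$$Z_i=\sum_{j\in J}v_j\,\chi(A_{ij},p_j).$$

**Accuracy makes $\sum_iZ_i$ large.** For $c\in\{0,1\}^n$, let $g_j(c)$ be the probability that $v_j=1$ when column $j$ equals $c$ and the other columns are random. Lemma 4(a) gives $g_j(\mathbf 0)\le0.01$. Each column is all ones with probability at least $3/4$, so Lemma 4(b) gives
$$\frac34\cdot\frac1d\sum_j\bigl(1-g_j(\mathbf 1)\bigr)\le0.36.$$
That is, $\frac1d\sum_jg_j(\mathbf 1)\ge0.52$. Given column $j$, the output $v$ is independent of $p_j$. Applying Lemma 3 to each column yields
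$$\sum_i\mathbb EZ_i=\sum_j\frac{g_j(\mathbf 1)-g_j(\mathbf 0)}{4\pi}\ge\frac{0.51\,d}{4\pi}\ge\frac d{25}.\tag{4}$$

**Privacy makes each $Z_i$ small.** Obtain $A'$ by resampling row $i$ given $p$, and let $v'$ be the output on $A'$. Let $\phi(u)=\sum_{j\in J}u_j\chi(A_{ij},p_j)$ for $u\in\{0,1\}^d$. Then $|\phi|\le H$, where $H=\sum_{j\in J}|\chi(A_{ij},p_j)|$.

Condition on $p,A,A'$, and apply DP to the level sets of the positive and negative parts of $\phi$:
$$\mathbb E\phi_+(v)\le e^\epsilon\,\mathbb E\phi_+(v')+\delta H,\qquad \mathbb E\phi_-(v)\ge e^{-\epsilon}\,\mathbb E\phi_-(v')-\delta H.$$
Subtract, remove the conditioning, and use $1-e^{-\epsilon}\le e^\epsilon-1\le2\epsilon$. This gives
$$\mathbb EZ_i\le\mathbb E\phi(v')+2\epsilon\,\mathbb E|\phi(v')|+2\delta\,\mathbb EH.$$
Given $p$, the vector $v'$ is independent of row $i$ of $A$. Thus $\mathbb E\phi(v')=0$ and $\mathbb E\phi(v')^2\le\mathbb E|J|=d/4$. Also $\mathbb EH\le d/4$. Therefore $\mathbb EZ_i\le\epsilon\sqrt d+\delta d/2$.

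Together with (4), we get $d/25\le n\epsilon\sqrt d+n\delta d/2$. One of the two terms on the right is at least $d/50$, which proves the theorem. ∎

The hard records have $O(k^{3/2})$ bits. Their length must be polynomial in $k$, because private multiplicative weights [14] answers adaptive queries with a number of records polynomial in $\log|X|$ and $\log k$.

## 4 Making Any Mechanism Adaptive

The fourth root in Theorem 5 comes from two square roots. Adaptivity forces the mechanism to consult about $\sqrt k$ attributes, and consulting $d$ attributes privately takes about $\sqrt d$ records. We now show that the same two costs suffice for every family of queries.

### 4.1 A General Conversion

We run about $\sqrt k$ copies of the oblivious mechanism and hide their coins from the analyst. Hiding the coins of many copies by DP is due to Hassidim et al. [16]. Here we must also protect the dataset, although the copies are private only on fixed query sequences.

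> **Alg. 4: Conversion of a mechanism $M$ with answers in $[0,1]$.**
>
> 1. Start $R$ independent copies of $M$ on $D$.
> 2. In round $t$, pass $q_t$ to every copy. Randomly round the answer of copy $r$ to a bit $c_{r,t}$ with the same expectation.
> 3. Output $\frac1R\sum_rc_{r,t}+N(0,\sigma^2)$.

For $\alpha,\beta\in(0,0.1)$ and $\epsilon,\delta\in(0,1]$, set
$$\ell=\ln\frac{32k}{\alpha\beta\epsilon\delta},\qquad R=\Bigl\lceil\frac{C_0\sqrt k\,\ell}{\alpha^2}\Bigr\rceil,\qquad\sigma=\frac{\alpha}{8\sqrt{2\ell}},$$
$$\epsilon_0=\frac{\epsilon}{12\sqrt{R\ell}}=\Theta\Bigl(\frac{\alpha\epsilon}{k^{1/4}\ell}\Bigr),\qquad\delta_0=\frac{\epsilon_0^3\delta}2,\qquad\delta'=\alpha\beta\epsilon_0^2\delta,$$
where $C_0$ is a large absolute constant.

With $\Delta=1/R$ in Fact B, we have $\zeta\le64\alpha^2/(C_0^2\ell)$ and $\ln(1/\delta')\le6\ell+\ln C_0$. For large enough $C_0$, this gives the following property.

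**(H)** Fix the coins of all copies, including their rounding coins. If one copy is replaced, or its bits are left out of the sum, the analyst's views before and after the change are $(\alpha/64,\delta')$-close.

### 4.2 Privacy and Accuracy of Alg. 4

Assume that $M$ is $(\epsilon_0,\delta_0)$-DP against oblivious analysts, and fix neighbors $D,D'$. At any point in the run, let $P_r$ and $P'_r$ be the probabilities, on $D$ and on $D'$, that a copy given the queries so far would produce the bits that copy $r$ has produced. The *loss* of copy $r$ is $L_r=\ln(P_r/P'_r)$, possibly infinite. The copy **strays** when $|L_r|$ first exceeds $2\epsilon_0$.

The proof has two steps. We first show that copies rarely stray, and then that their losses mostly cancel.

**Lemma 6.** *Let $\kappa=6\epsilon_0^2\delta$. For every adaptive analyst, copy $r$ strays with probability at most $\kappa$. This holds when all copies use $D$, and also when copy $r$ alone uses $D'$.*

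*Proof.* First fix the query sequence, and let $P,P'$ be the laws of one copy's bits on $D,D'$. Let $E$ be the event that the copy strays with positive loss. It is a disjoint union of prefixes on which $P>e^{2\epsilon_0}P'$. By oblivious privacy,
$$P(E)\le e^{\epsilon_0}P'(E)+\delta_0\le e^{-\epsilon_0}P(E)+\delta_0.$$
Hence $P'(E)\le P(E)\le2\delta_0/\epsilon_0$. Negative loss is symmetric. So on either dataset, the copy strays with probability at most $4\delta_0/\epsilon_0$.

Now run Alg. 4 with the bits of copy $r$ left out of the sum. The queries are then independent of that copy's coins, so the same bound holds.

Whether the copy strays is determined by its coins and the queries. Apply (H) for each choice of coins and average. In the actual run, the probability of straying is at most $e\cdot4\delta_0/\epsilon_0+\delta'\le\kappa$. ∎

**Theorem 7.** *Consider any family of queries with values in $[0,1]$, not necessarily linear. Suppose $M$ is $(\epsilon_0,\delta_0)$-DP against oblivious analysts. Suppose also that its answers lie in $[0,1]$ and satisfy $|\mathbb Ea_t-q_t(D)|\le\gamma$ for every dataset, every fixed query sequence and every $t\le k$. Then Alg. 4 is $(\epsilon,\delta)$-DP and $(\gamma+\alpha,\beta)$-accurate against adaptive analysts.*

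*Proof.* **Accuracy.** Fix $D$, and regard the coins $\xi_1,\dots,\xi_R$ of the copies as an i.i.d. sample. In round $t$, Alg. 4 answers a linear query about this sample. That query maps $\xi$ to the $t$-th bit produced by a copy with coins $\xi$ on $q_1,\dots,q_t$. Its population mean is within $\gamma$ of $q_t(D)$, whatever the queries are.

By (H), the answers are $(\alpha/64,\alpha\beta/32)$-DP with respect to the sample. Some noise variable exceeds $\alpha/8$ in absolute value with probability at most $2ke^{-\ell}\le\alpha\beta/16$. Fact C gives the claimed accuracy.

**Privacy.** Let the *history* consist of the analyst's coins, the Gaussian noise and all bits $c_{r,t}$. It determines the view, and its likelihood ratio between $D$ and $D'$ is $\exp(\sum_rL_r)$. It suffices to show that on $D$, the final losses satisfy $\sum_rL_r\le\epsilon$ with probability at least $1-\delta$.

Reveal the bits one copy at a time. Let $\lambda=2\ell/\epsilon\ge1$, and define
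$$Y_r=1-e^{-L_r},\qquad W=\prod_{r=1}^R(1+\lambda Y_r).$$
Initially $W=1$. If some copy strays, set $W=0$ and stop the process. Also stop if $W\ge4/\delta$. While no copy has strayed, $|Y_r|\le3\epsilon_0$, and so $|\lambda Y_r|\le1/2$ because $R\ge\ell$. In particular, $W$ is nonnegative.

Suppose the process is running and copy $r$ is about to produce a bit. Let $p,p'$ be the conditional laws of this bit on $D,D'$. Let $G$ be the set of bit values that are possible on $D$ and do not make the copy stray. Counting the new factor of copy $r$ as $0$ if it strays, its expectation is
$$\sum_{c\in G}\Bigl((1+\lambda)p(c)-\lambda e^{-L_r}p'(c)\Bigr)\le1+\lambda Y_r+\lambda e^{-L_r}p'(G^c).$$
The product of the other factors is at most $2W\le8/\delta$. So in this step, $W$ increases in expectation by at most
$$\frac{8\lambda}{\delta}\;e^{-L_r}\,p'(G^c).\tag{5}$$

Multiplying the probability of a history by $e^{-L_r}$ gives its probability in the run where copy $r$ alone uses $D'$. The expected sum of $e^{-L_r}p'(G^c)$ over the steps of copy $r$ is thus at most the probability that the copy strays in that run. By Lemma 6, this is at most $\kappa$.

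Summing (5) over all steps, the final value of $W$ has expectation at most $1+8\lambda R\kappa/\delta$. By Markov's inequality, $W$ reaches $4/\delta$ with probability at most $\delta/4+2\lambda R\kappa$. Some copy strays with probability at most $R\kappa$. So the process is stopped with probability at most
$$\delta/4+3\lambda R\kappa=\delta/4+\epsilon\delta/4\le\delta.$$

If it is never stopped, then $\ln W\le\ln(4/\delta)\le\ell$ at the end. Use $L_r\le Y_r+L_r^2$, and $x\le\ln(1+x)+x^2$ for $|x|\le1/2$. We obtain
$$\sum_rL_r\le\frac{\ln W}\lambda+(9\lambda+4)R\epsilon_0^2\le\frac\epsilon2+\frac{26\epsilon}{144}\le\epsilon.\qquad∎$$

### 4.3 The Price for Linear Queries

For linear queries, subsampling turns the loss in privacy into a loss in the number of records.

**Corollary 8.** *Suppose $k$ queries from a linear family can be answered on $n$ records by a mechanism that is $(1,\delta_0)$-DP and $(\alpha,\alpha)$-accurate against oblivious analysts. Then they can be answered on*
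$$N=O\Bigl(\frac{n\,k^{1/4}}{\alpha\epsilon}\,\ln\frac{32k}{\alpha\beta\epsilon\delta}\Bigr)$$
*records by a mechanism that is $(\epsilon,\delta)$-DP and $(3\alpha,\beta)$-accurate against adaptive analysts.*

*Proof.* Let $N=\lceil2n/\epsilon_0\rceil$. Let $M$ run the given mechanism on $n$ records sampled without replacement, clipping its answers to $[0,1]$. By Fact D, applied to each fixed query sequence, $M$ is $(\epsilon_0,\delta_0)$-DP against oblivious analysts.

The value of a fixed query on the subsample has expectation $q(D)$. Each answer differs from that value by at most $2\alpha$ in expectation. Apply Theorem 7 with $\gamma=2\alpha$. ∎

For example, take constant $\alpha,\beta\le1/20$ and large $k$. An oblivious $(1,k^{-2})$-DP mechanism on $n$ records then yields an adaptive $(1,k^{-1})$-DP mechanism on $O(nk^{1/4}\log k)$ records. With the same parameters, Theorems 2 and 5 show that a factor $\Omega(k^{1/4}/\log^2k)$ is necessary.

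## 5 Pure versus Approximate Privacy

Alg. 1 releases many exact, unpredictable bits, which requires $\delta>0$. Under pure DP, accurate answers must be largely predictable, and SVT can exploit this against any analyst. The argument combines the packing ideas of [6, 11] with the iterative construction of [13] and the online learner of [19, 23].

**Theorem 9.** *Suppose $k$ queries from a linear family can be answered on $n\ge4/\alpha^2$ records by a mechanism that is $\epsilon$-DP and $(\alpha,1/4)$-accurate against oblivious analysts. Then they can be answered on*
$$N=O\Bigl(\frac{n+1/\epsilon}{\alpha}\ln\frac{5k}\beta\Bigr)$$
*records by a mechanism that is $\epsilon$-DP and $(10\alpha,\beta)$-accurate against adaptive analysts.*

*Proof.* Consider a complete binary tree whose internal nodes are labeled by pairs $(q,z)$. A set $V$ of datasets *shatters* it if every root-to-leaf path has a witness $D\in V$. This means that $q(D)\le z-2\alpha$ at each left turn and $q(D)\ge z+2\alpha$ at each right turn. The *rank* of $V$ is the largest depth of a tree it shatters, with rank $-1$ for the empty set. Let $r$ be the smaller of $k$ and the rank of the set of all finite datasets.

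**Bounding $r$.** Choose a uniformly random path in a shattered tree of depth $r$. Run the oblivious mechanism on the queries along the path, using $n$ records drawn i.i.d. from its witness.

By Chebyshev's inequality, each query has sampling error at least $\alpha$ with probability at most $1/16$. By Markov's inequality and the mechanism's accuracy, with probability at least $1/2$, comparing the answers with the labels $z$ predicts at least $3r/4$ turns correctly.

On any fixed dataset of size $n$, each prediction is correct with conditional probability $1/2$, because the queries so far do not reveal the next turn. The same event then has probability at most $e^{-r/8}$. Changing all $n$ records gives $1/2\le e^{\epsilon n-r/8}$, so $r\le8\epsilon n+6$.

**The adaptive mechanism.** If $r=k$, independent Laplace noise of scale $k/(\epsilon N)$ suffices. Otherwise, start SVT with budget $\epsilon$, $c=r+1$, $\Delta=1/N$ and $T=8\alpha$. Maintain a set $V$, initially $X^N$. Given a query $q$, let
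$$\hat z=\inf\{z:\ V\cap\{q\le z\}\text{ has the same rank as }V\}.$$

The set $V^-=V\cap\{q\le\hat z-6\alpha\}$ has smaller rank than $V$. So does $V^+=V\cap\{q\ge\hat z+6\alpha\}$. Otherwise, trees for $V\cap\{q\le\hat z+2\alpha\}$ and $V^+$ could be joined under the root $(q,\hat z+4\alpha)$ to give a deeper tree for $V$.

Give SVT the query $\hat z-q(D)$, and then $q(D)-\hat z$. At the first $\top$, replace $V$ by $V^-$ or $V^+$ respectively, and process $q$ again. If both outputs are $\bot$, answer $\hat z$. Halt if SVT stops or $V$ becomes empty. The data are accessed only through SVT, so the mechanism is $\epsilon$-DP.

SVT receives at most $4k$ queries. For $N\ge\frac{4c}{\alpha\epsilon}\ln\frac{5k}\beta$, all its noise variables are at most $\alpha$ in absolute value with probability at least $1-\beta$. In that event $D$ never leaves $V$. Hence there are at most $r$ positive outcomes, the mechanism does not halt early, and every answer has error at most $10\alpha$. ∎

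## 6 Related Work

The closest work is that of Bun, Steinke and Ullman [6]. They formalized the three models of offline, oblivious online and adaptive queries. They separated the first two for statistical queries, and the last two for search queries. Their first separation hides a fingerprinting code in prefixes of the records, and the keys in Alg. 3 build on that idea. They also answered adaptive threshold queries on one attribute with logarithmic dependence on $k$, which Cohen et al. [7] proved necessary. Theorem 5 shows that this guarantee does not survive averaging over many attributes.

Nikolov, Tang and Ullman [22] study online factorization mechanisms, and Nikolov and Tang [21] study the online release of adaptive linear queries. Our lower bound shows that any general comparison with oblivious mechanisms must lose either a power of $k$ or a factor that depends on the universe size. Bun, Gaboardi and Wagaman [3] separate oblivious and adaptive privacy under continual observation, where the data arrive over time. Yan [26] studies both kinds of analyst in private prediction.

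The first step of our attack is an interactive fingerprinting code [12, 18, 24]. Combining such codes with one-time pads comes from lower bounds for adaptive data analysis [15, 24]. Kaplan et al. [17] used those bounds to separate oblivious from adaptive streaming. The second step is the fingerprinting argument for private marginals [4, 10]. The conversion builds on [2, 8, 16].

What we believe to be new is the nesting of the two fingerprinting arguments, first over attributes and then over records, the resulting separation for linear queries, and the privacy analysis showing that $k^{1/4}$ is the worst possible gap.

## 7 Conclusion

For linear queries under approximate DP, the worst-case price of adaptivity is $k^{1/4}$, up to logarithmic factors. It is attained by a simple family of range queries, even with above-or-below answers. Under pure DP, SVT keeps the price logarithmic. An accuracy guarantee for the interactive setting should therefore state which kind of analyst it covers. Whether a comparable separation holds for $\{0,1\}$-valued queries remains open.

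## References

[1] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.

[2] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.

[3] M. Bun, M. Gaboardi, C. Wagaman. Separating oblivious and adaptive differential privacy under continual observation. arXiv:2603.11029.

[4] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[5] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[6] M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017. arXiv:1604.04618.

[7] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.

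[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

[9] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.

[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[11] V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. COLT 2014.

[12] A. Fiat, T. Tassa. Dynamic traitor tracing. Journal of Cryptology, 2001.

[13] A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC 2012.

[14] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[15] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.

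[16] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS 2020.

[17] H. Kaplan, Y. Mansour, K. Nissim, U. Stemmer. Separating adaptive streaming from oblivious streaming using the bounded storage model. CRYPTO 2021.

[18] T. Laarhoven, J. Doumen, P. Roelse, B. Škorić, B. de Weger. Dynamic Tardos traitor tracing schemes. IEEE Transactions on Information Theory, 2013.

[19] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[20] M. Lyu, D. Su, N. Li. Understanding the sparse vector technique for differential privacy. PVLDB, 2017. arXiv:1603.01699.

[21] A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602.

[22] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358.

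[23] A. Rakhlin, K. Sridharan, A. Tewari. Online learning: random averages, combinatorial parameters, and learnability. NIPS 2010.

[24] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.

[25] G. Tardos. Optimal probabilistic fingerprint codes. STOC 2003.

[26] C. Yan. Private prediction via shrinkage. arXiv:2602.05219.
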